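# Levels-Structure Values: Optimal Query Bounds for Tree Ensembles and a Complexity Dichotomy for Decision Diagrams

Claude

*Autonomous unpublished manuscript*

## Abstract

The TLSV algorithm of Koh (2026) explains a tree ensemble along a feature hierarchy by calling TreeSHAP once per context of each terminal feature group. The number of contexts can grow exponentially. I determine how far this cost can be reduced by algorithms that see the model only through values and derivatives of its multilinear extension, an interface that can simulate TreeSHAP calls.

For every hierarchy, I give an explicit product formula for the exact number of scalar queries needed to attribute one feature on ensembles of unrestricted depth. When all terminal groups have $g\ge2$ features, any exact method for all features that uses TreeSHAP calls on at most $g$ features needs at least a fraction $1-4/g$ of the calls that TLSV makes. When all groups have at least two features, I also determine the best relative mean-squared error for one feature at every budget, up to constant factors in the error and the budget.

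Access to the model's description does not always help. On ordered binary decision diagrams, where Shapley values are tractable, every class of hierarchies closed under deleting features is either polynomial-time or #P-hard, according to an explicit criterion. On the probability scale, high-precision Owen values are #P-hard for feature-disjoint trees of depth two with small integer leaves, although their Shapley values are tractable.

**Keywords** Levels-Structure Value · Tree Ensemble Models · Query Complexity · Multilinear Extension · Decision Diagrams

## 1 Introduction

Many exact algorithms for the Shapley value (Shapley, 1953) rest on one fact: the value is a one-dimensional integral of the gradient of the game's multilinear extension (Owen, 1972). A model therefore has tractable Shapley values whenever that extension can be evaluated. The reduction is the same for trees, decision diagrams and other circuits.

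Scientific features often come with a hierarchy, such as a taxonomy. The Owen value (Owen, 1977) respects one partition of the features, and the levels-structure value (Winter, 1989) respects a nested family of partitions. TLSV (Koh, 2026) computes the latter by a reduction to TreeSHAP (Lundberg et al., 2020). It solves one Shapley problem for each terminal group $u$ and each of its

$$Q_u=\prod_{t\text{ above }u}2^{d(t)-1}\tag{1}$$

contexts, where $d(t)$ is the number of children of hierarchy node $t$. Since the exponential sum defining the Shapley value collapses to a short quadrature, one might expect a better reduction to remove (1) as well.

In this paper, I show that no such reduction exists and identify the exact obstruction. Suppose that, at each ancestor $t$ of feature $i$, the children not containing $i$ comprise $s_t$ single features and $k_t$ larger blocks. On ensembles of unrestricted depth, exactly

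$$\rho_i=\prod_{t\text{ above }i}2^{k_t}\left(\lfloor s_t/2\rfloor+1\right)\tag{2}$$

scalar queries to the multilinear extension are necessary and sufficient. Quadrature absorbs single features, but every larger block doubles the cost. I then bound the cost of all attributions together and of approximation, and I turn the same obstruction into hardness results for explicitly given models.

The query bounds concern reductions to a model interface. They do not bound the running time of algorithms that read the leaves of an additive ensemble (see the remark in Section 3.3).

Section 2 discusses earlier work. Section 3 states the results, Section 4 evaluates them on concrete hierarchies, and Section 5 lists what remains open. All proofs appear in the Supplementary Information below.

## 2 Related Work

For attribution without groups, Van den Broeck et al. (2022) reduce Shapley values under independent features to expectations under product distributions, and Arenas et al. (2023) prove tractability for a class of circuits containing ordered decision diagrams. Barceló et al. (2025) extend the reduction to cardinality-based and Bernoulli indices. Their guiding question is which indices are as easy as expectations, and Proposition 1 settles the black-box version for Owen and levels-structure values. Gaussian quadrature for tree attribution is developed by Li et al. (2026), Wettenstein et al. (2026) and Mohammadi et al. (2026).

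For grouped attribution, Owen and Winter (1992) recover the Owen value from the multilinear extension by identifying variables within groups and then lowering exponents. That last step is symbolic, and the results below show that simulating it by evaluations is exponentially expensive. Filom et al. (2023) derive tree-specific formulas for marginal Owen values. Besner (2022), Zhou et al. (2026) and Koh (2026) obtain upper bounds by enumerating coalitions or contexts compatible with a hierarchy.

The closest lower bound is that of Uribarri and Matakos (2026), who count the coalition evaluations needed for exact Shapley values of games with bounded interaction order. Their bound does not survive fractional queries, because $\lceil D/2\rceil$ gradients give all Shapley values of a depth-$D$ ensemble. The bounds here hold against that stronger interface.

Several tools are borrowed. The moment-matrix argument follows classical cubature lower bounds (Stroud, 1960). Gaussian priors are standard for handling adaptive queries (Traub et al., 1988), and Proposition 3 is related to lower bounds for trace estimation (Wimmer et al., 2014). Evaluating the heaviest coalitions exactly is a familiar device (see Kolpaczki et al., 2024). The diagram reduction uses one variable copy per occurrence, as in Fortune et al. (1978), and computation modulo primes, as in Valiant (1979).

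## 3 Methods

This section first fixes the game and the query interface. It then treats exact computation, Monte Carlo estimation, and explicitly given models.

### 3.1 Cooperative Game and Query Interface

Let $N=\{1,\dots,p\}$. For a tree and an observation $x$, the tree-aware value $v(S)$ follows $x$ at splits on features in $S$ and averages the branches by their cover proportions elsewhere. An ensemble's game is the sum of its trees' games. Its multilinear extension is

$$V(q)=\sum_{S\subseteq N}v(S)\prod_{j\in S}q_j\prod_{j\notin S}(1-q_j).$$

Call a model *standard* if its features are signs, $x=(1,\dots,1)$, all cover proportions are $1/2$, and no path repeats a feature. The tree-aware, conditional and interventional games then coincide under the uniform distribution. Moreover, $V$ is the model itself, written as a multilinear polynomial in the signs. A monomial of degree $D$ is computed by a tree of depth $D$. Hence every game with $\deg V\le D$ is the game of a standard ensemble of depth at most $D$.

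**Definition 1 (Queries).** *A scalar query at $q\in\mathbb R^N$ returns $V(q)$ or one chosen derivative $\partial_jV(q)$. A gradient query returns $V(q)$ and all $p$ derivatives.*

Algorithms use exact real arithmetic and may be adaptive and randomized. An exact task *needs* $R$ queries if every measurable algorithm that always makes fewer is wrong with probability one on some instance.

Coalition values are scalar queries. For standard models, so are expected predictions under arbitrary product distributions.

A *TreeSHAP call* on disjoint sets $(G,C)$, called InnerTreeDP in TLSV, returns the Shapley values of the game $S\mapsto v(C\cup S)$ on $G$:

$$\phi_j^{G,C}=\int_0^1\partial_jV(\mathbf 1_C+\theta\mathbf 1_G)\,d\theta,\qquad j\in G.\tag{3}$$

The integrand has degree less than $|G|$. Gauss–Legendre quadrature therefore simulates the call with $\lceil|G|/2\rceil$ gradient queries.

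### 3.2 Hierarchies and the Levels-Structure Value

A hierarchy $\mathcal H$ is a rooted tree whose leaves are the features, and $A(u)$ denotes the features below node $u$. Order the children of each node independently and uniformly. Let $P_i$ be the set of features that then precede $i$. The levels-structure value is

$$\Psi_i=\mathbb E\,\Delta_i,\qquad \Delta_i=v(P_i\cup\{i\})-v(P_i).$$

The *sibling blocks* of $i$ at an ancestor $t$ are the sets $A(c)$ for the children $c$ of $t$ that do not contain $i$. A block is *compound* if it has at least two features. There are $k_t$ compound sibling blocks and $s_t$ singletons at $t$.

Generating each ordering from independent uniform arrival times gives the following description.

**Arrival representation.** Draw independent uniform variables $T_t\in[0,1]$, one per ancestor of $i$. Given these, draw independent variables $Z_B\sim\mathrm{Bernoulli}(T_t)$, one per sibling block $B$ at $t$. Then $P_i$ is distributed as the union of the blocks with $Z_B=1$.

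A *terminal group* is a node all of whose children are features. As in TLSV, any remaining feature is wrapped in a group of its own, so terminal groups partition $N$. Put $g_u=|A(u)|$. For $i\in A(u)$, the *contexts* of $u$ are the $Q_u$ possible values $C$ of $P_i\setminus A(u)$. Writing $w_C>0$ for their probabilities,

$$\Psi_i=\sum_Cw_C\,\phi_i^{A(u),C}.\tag{4}$$

Exact TLSV evaluates (4) using $\sum_uQ_u$ TreeSHAP calls.

### 3.3 Exact Computation

Algorithm 1 enumerates compound blocks and integrates over singletons. It uses the classical fact that a positive weight function on $(0,1)$ has an $r$-node Gauss rule, with positive weights, that is exact through degree $2r-1$.

> **Algorithm 1** Exact attribution of feature $i$ with $\rho_i$ scalar queries
>
> **Require:** Hierarchy $\mathcal H$; feature $i$; scalar access to $V$
> **Ensure:** $\Psi_i=\mathrm{Expand}(\text{root},\mathbf 0)$
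>
> **function** Expand(node $t$, vector $q$)
> 1. If $t=i$, return $\partial_iV(q)$.
> 2. For each $z\in\{0,1\}^{k_t}$, form the Gauss rule with $\lfloor s_t/2\rfloor+1$ nodes for the weight function $\theta^{|z|}(1-\theta)^{k_t-|z|}$.
> 3. For each node $\theta$ of that rule, with weight $\omega$, obtain $q'$ from $q$ by assigning $z_B$ to each compound sibling block $B$ at $t$ and $\theta$ to each singleton at $t$.
> 4. Return the sum over $(z,\theta)$ of $\omega\cdot\mathrm{Expand}(c,q')$, where $c$ is the child of $t$ containing $i$.

For $h\ge0$, let $\rho_i^{(h)}$ be the sum of the coefficients of $1,y,\dots,y^h$ in

$$\prod_{t\text{ above }i}(1+y)^{k_t}\left(1+y+\dots+y^{\lfloor s_t/2\rfloor}\right).$$

**Proposition 1 (One feature).** *For every hierarchy and every feature $i$, the following hold.*

*(i) Exact count. Algorithm 1 returns $\Psi_i$ with $\rho_i$ scalar queries. On ensembles of unrestricted depth, $\rho_i$ scalar queries are needed.*

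*(ii) Bounded depth. On ensembles of depth at most $D\ge1$, at least $\rho_i^{(h)}$ scalar queries are needed, where $h=\lfloor(D-1)/2\rfloor$.*

*(iii) Gradients. In both cases, at least half as many gradient queries are needed.*

Section S2 contains the proof. Two features in one block always arrive together, whereas a query treats them independently. Splitting the features into two sides turns $\Psi_i$ into a matrix of rank $\rho_i$ and each scalar query into a matrix of rank at most one.

If all terminal groups have at least two features, then $\rho_i=Q_u\lceil g_u/2\rceil$. This is exactly the cost of (4) with each call evaluated by quadrature. The next result limits what can be gained by sharing queries among groups.

**Proposition 2 (All features).** *Suppose that every terminal group has at least two features, and allow ensembles of unrestricted depth.*

*(i) Computing all $\Psi_i$ needs at least $\sum_uQ_u(\lfloor g_u/2\rfloor-1)$ gradient queries.*

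*(ii) It can be done with $\nu+\sum_uQ_u(\lceil g_u/2\rceil-1)$ gradient queries. Here $\nu$ counts the distinct sets $C$ and $C\cup A(u)$, over all terminal groups $u$ and their contexts $C$.*

**Corollary 1 (Near-optimality of exact TLSV).** *Suppose that all terminal groups have $g\ge2$ features. On ensembles of unrestricted depth, computing all $\Psi_i$ from TreeSHAP calls on arbitrary pairs $(G,C)$ with $|G|\le g$ needs at least*

$$\frac{\lfloor g/2\rfloor-1}{\lceil g/2\rceil}\sum_uQ_u\ \ge\ \left(1-\frac4g\right)\sum_uQ_u$$

*calls.*

Both statements are proved in Section S3. For the Owen value with $K$ groups of even size $g\ge4$, the bounds of Proposition 2 are $K2^{K-1}(g/2-1)$ and that number plus $2^K$. They agree to a factor $1+O(1/(Kg))$.

**Remark (Reading the leaves).** A leaf contributes a product game $\mu\prod_{j\in S}o_j\prod_{j\notin S}z_j$, as exploited in the quadrature work cited above. Writing $o_B$ and $z_B$ for products over $B$, the arrival representation gives its levels-structure value as

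$$\mu(o_i-z_i)\prod_{t}\int_0^1\prod_{B\text{ at }t}\{\theta o_B+(1-\theta)z_B\}\,d\theta.$$

An additive ensemble with readable leaves is thus tractable for every hierarchy. I claim no novelty for this observation. Propositions 1 and 2 show that this speed-up requires leaving the query interface, and Section 3.5 gives nearby models for which leaving it is not enough.

### 3.4 Monte Carlo Estimation

Fix $i\in A(u)$. Sort the context weights of $u$ as $w_1\ge w_2\ge\cdots$, and let

$$\tau(r)=\sum_{j>r}w_j.$$

A *step* is a gradient query or a TreeSHAP call on $(A(u),C)$, for any $C$ disjoint from $A(u)$. Let $e_i(R)$ be the infimum of the constants $e$ for which some estimator with at most $R$ steps satisfies

$$\mathbb E(\widehat\Psi_i-\Psi_i)^2\le e\,\mathbb E\Delta_i^2$$

on every ensemble, of any depth. Biased estimators are allowed.

**Proposition 3 (Optimal error at every budget).** *If every terminal group has at least two features, then for all $R\ge1$,*

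$$\frac{\tau(4R)}{8R}\ \le\ e_i(R)\ \le\ \frac{2\,\tau(\lfloor R/2\rfloor)}{R}.$$

*The upper bound is attained by an unbiased estimator that evaluates the heaviest contexts exactly and samples the others.*

The proof is in Section S4. When all nodes above $u$ have two children, the weights are equal, and $e_i(R)$ has order $1/R$ for all $R\le Q_u/8$. Fractional queries cannot then improve the Monte Carlo rate until the budget is a constant fraction of full enumeration.

**Remark (Nested sampling).** The recursive Monte Carlo estimator of TLSV, with local budget $r$ at each of $L$ levels, makes $R=r^L$ calls for $u$. Take $V=q_iq_j$, with $i$ and $j$ under different children of the root. The estimate is the fraction of the $r$ root orderings that put $j$ first. Its variance is $1/(4r)$, while $\mathbb E\Delta_i^2=1/2$. Its relative mean-squared error is therefore $R^{-1/L}/2$, compared with at most $2/R$ in Proposition 3.

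### 3.5 Explicitly Given Models

An *ordered binary decision diagram* is a decision tree in which branches may merge and all paths test features in one common order, each at most once. Consider standard diagrams with outputs in $\{0,1\}$. One bottom-up pass evaluates $V$, so their Shapley values take polynomial time.

Define the *coupling number* of feature $i$ by

$$\kappa_i=\sum_{t\text{ above }i}\left(k_t+\mathbf 1\{s_t\ge2\}\right),\qquad\text{so that}\qquad 2^{\kappa_i}\le\rho_i\le p^{\kappa_i}.$$

A class of hierarchies is *hereditary* if it is closed under relabeling and deleting features, with empty blocks discarded and degree-one nodes ignored. Hardness below is under Turing reductions.

**Proposition 4 (Decision diagrams).**

*(i) Upper bound. The value $\Psi_i$ of a diagram is computable exactly in time $\rho_i^2$ times a polynomial in the input size.*

*(ii) A reduction for every hierarchy. Given $\mathcal H$, $i$, and a CNF formula with at most $(\log_2\rho_i)/7$ literal occurrences, one can count its satisfying assignments in time polynomial in $p$, using an oracle for $\Psi_i$ on diagrams under $\mathcal H$.*

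*(iii) Dichotomy. For a hereditary class, computing $\Psi_i$ on diagrams takes polynomial time if the coupling numbers in the class are bounded. Otherwise it is #P-hard.*

*(iv) Parameterized hardness. With parameter $\kappa_i$, the problem is W[1]-hard.*

Section S5 gives the proof. In particular, the Owen value is #P-hard with groups of size at most two. A chain with one singleton sibling per level is tractable, whereas a chain with two per level is #P-hard.

**Remark (Classes that are not hereditary).** Suppose that a polynomial-time constructible family has, for every large $p$, a hierarchy and a feature with $\log_2\rho_i\ge(\log_2p)^{1+\delta}$, where $\delta>0$ is fixed. Apply (ii) with $\log_2p=\lceil(7n)^{1/(1+\delta)}\rceil$. A polynomial algorithm for the family would then decide CNF formulas of length $n$ in time $2^{O(n^{1/(1+\delta)})}$, contradicting the Satisfiability Hypothesis of Stearns and Hunt (1990). No result here assumes the Exponential Time Hypothesis, whose recent refutation is discussed by the MIT Hardness Group et al. (2026).

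Finally, TLSV reports probability-scale summaries by rescaling its margin-scale values. The nonlinear probability-scale game is $S\mapsto\sigma(v(S))$, where $\sigma(z)=1/(1+e^{-z})$. Grouping alone can make this game intractable.

**Proposition 5 (Probability scale).** *Consider standard ensembles of trees of depth one or two, with each feature in at most one tree and integer leaves bounded in absolute value by a number $U$ given in unary. The Shapley values of $\sigma\circ v$ can be computed to within $2^{-U}$ in polynomial time. Computing its Owen values to within $2^{-U}$ is #P-hard, even with groups of size at most three.*

This is proved in Section S6.

## 4 Results

Table 1 evaluates the formulas. The notation lists the branching factors followed by the terminal group size. The first three hierarchies come from the simulations of Koh (2026).

**Table 1.** Exact costs on ensembles of unrestricted depth. The last column combines Propositions 1(iii) and 2.

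| Hierarchy | TLSV calls, all features | Optimal scalar queries, one feature | Optimal gradient queries, all features |
|---|---|---|---|
| $3\times3\times6$ | 144 | 48 | 288 to 368 |
| $3\times3\times18$ | 144 | 144 | 1,152 to 1,232 |
| $17\times2$ | 1,114,112 | 65,536 | 32,768 to 131,072 |
| $17\times4$ | 1,114,112 | 131,072 | 1,114,112 to 1,245,184 |

**Large groups.** On $3\times3\times18$, Corollary 1 requires at least 128 TreeSHAP calls on at most 18 features each. TLSV makes 144.

**Shallow trees.** On $17\times2$ with trees of depth seven, one Owen value needs at least $1+16+120+560=697$ scalar queries. One Shapley value takes at most four.

**Singletons.** On a binary chain with $p$ features, the deepest pair has $2^{p-2}$ contexts, but $\rho_i\le2$ for every feature. Here Algorithm 1 improves on context enumeration exponentially.

## 5 Discussion

Context enumeration is exactly optimal for one feature, in the scalar query model at unrestricted depth, when no terminal group is a singleton. It is nearly optimal for all features when the groups are large. Within the same interface, large savings are available from integrating over singletons and from sampling whole contexts.

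Three gaps remain. The bounded-depth lower bound has no matching upper bound here for general hierarchies. With very small terminal groups, the bounds $\max_i\rho_i/2$ and $\sum_i\rho_i$ determine the all-features gradient cost only within a factor $2p$ in general. Proposition 3 also leaves open the optimal error when there are singleton groups.

## Supplementary Information

### S1 A Lemma on Adaptive Queries

Write $\langle M,X\rangle=\sum_{\alpha,\beta}M_{\alpha\beta}X_{\alpha\beta}$, and let $\lambda_1(M)\ge\lambda_2(M)\ge\cdots$ be the singular values of $M$.

**Lemma S1.** *Let $V_X(q)=a(q)^\top Xb(q)$, where $a$ and $b$ are vectors of multilinear polynomials in disjoint sets of variables. Let $X$ have independent standard normal entries. Put $c=1$ for scalar queries and $c=2$ for gradient queries. Given the random choices and answers of an algorithm making at most $R$ queries, $\langle M,X\rangle$ is normal with variance at least $\sum_{j>cR}\lambda_j(M)^2$. In particular, computing $\langle M,X\rangle$ needs at least $\operatorname{rank}(M)/c$ queries.*

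*Proof.* Each number returned at $q$ is $\langle E,X\rangle$, where $E$ is one of

$$ab^\top,\qquad(\partial_ja)b^\top,\qquad a(\partial_jb)^\top,$$

evaluated at $q$. Each has rank at most one. Any linear combination of them at the same $q$ has the form $a'b^\top+ab'^\top$, and so has rank at most two. Thus every matrix in the span $\mathcal L$ of all queried matrices has rank at most $cR$.

Fix the algorithm's random choices. I claim that, given the answers so far, the projection of $X$ on $\mathcal L$ is known and its projection on $\mathcal L^\perp$ is standard normal. This holds initially. The next query is determined by the earlier answers and reveals the projection on a subspace of $\mathcal L^\perp$ that those answers fix. Orthogonal components of a standard normal vector are independent, so the claim persists.

The conditional variance of $\langle M,X\rangle$ is therefore the squared Frobenius distance from $M$ to $\mathcal L$. By the Eckart–Young theorem, the squared distance from $M$ to any matrix of rank at most $cR$ is at least $\sum_{j>cR}\lambda_j(M)^2$.

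If $cR<\operatorname{rank}M$, this variance is positive, and the output is correct with probability zero. By Fubini's theorem, some fixed $X$ makes the algorithm wrong with probability one. ∎

### S2 Proof of Proposition 1

**Upper bound.** Consider one ancestor with $k$ compound blocks and $s$ singletons. A specified arrival pattern with $a$ compound blocks and $b$ singletons has probability

$$\int_0^1\theta^a(1-\theta)^{k-a}\,\theta^b(1-\theta)^{s-b}\,d\theta=\sum_j\omega_{a,j}\,\theta_{a,j}^b(1-\theta_{a,j})^{s-b}.$$

Here $(\theta_{a,j},\omega_{a,j})$ is the Gauss rule of Algorithm 1, which is exact through degree $2\lfloor s/2\rfloor+1\ge s$.

The arrival law at this ancestor is thus a mixture of $2^k(\lfloor s/2\rfloor+1)$ laws with independent coordinates. Different ancestors are independent, so $\mathbf 1_{P_i}$ is a mixture of $\rho_i$ such laws. Under the one with mean $q$, the expected marginal contribution is $\partial_iV(q)$. Algorithm 1 sums these terms with their mixture weights.

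**Lower bound.** In each compound sibling block, choose a left feature and a different right feature. At each ancestor, choose disjoint left and right lists of $\lfloor s_t/2\rfloor$ singletons each. Consider the monomials

$$m_\alpha=\prod_{B\text{ compound}}Z_B^{\alpha_B}\prod_tT_t^{\alpha_t},\qquad\alpha_B\in\{0,1\},\quad0\le\alpha_t\le\lfloor s_t/2\rfloor,$$

of total degree at most $h$. There are $\rho_i^{(h)}$ of them.

Let $S^{\mathrm L}_\alpha$ contain the left feature of each block with $\alpha_B=1$ and the first $\alpha_t$ entries of each left list. Define $S^{\mathrm R}_\alpha$ in the same way on the right, and put

$$V_X(q)=q_i\sum_{\alpha,\beta}X_{\alpha\beta}\prod_{j\in S^{\mathrm L}_\alpha}q_j\prod_{j\in S^{\mathrm R}_\beta}q_j.$$

This has the form required by Lemma S1. Its degree is at most $2h+1$, so it comes from an ensemble of at most that depth.

By the arrival representation and $Z_B^2=Z_B$, we have $\Psi_i=\langle M,X\rangle$, where

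$$M_{\alpha\beta}=\Pr\left(S^{\mathrm L}_\alpha\cup S^{\mathrm R}_\beta\subseteq P_i\right)=\mathbb E[m_\alpha m_\beta].$$

Every pattern of the $Z_B$ has positive probability at every $T$ in the open unit cube. A combination of the $m_\alpha$ that vanishes almost surely therefore vanishes for all binary $Z$ and all $T$. Being multilinear in $Z$, it has zero coefficients. Hence $M$ is positive definite, of rank $\rho_i^{(h)}$.

Lemma S1 gives (ii) and its gradient version. Taking $h=\sum_t(k_t+\lfloor s_t/2\rfloor)$ gives $\rho_i^{(h)}=\rho_i$ and proves the rest. ∎

### S3 Proofs of Proposition 2 and Corollary 1

**Upper bound.** Evaluate (3) by the Gauss–Lobatto rule with $\lceil g_u/2\rceil+1$ nodes. This rule includes both endpoints and is exact through degree $2\lceil g_u/2\rceil-1\ge g_u-1$. The endpoints account for $\nu$ distinct queries in total. Each pair $(u,C)$ adds $\lceil g_u/2\rceil-1$ interior queries.

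**Lower bound.** Put $h_u=\lfloor g_u/2\rfloor\ge1$. Split each terminal group into a left part of size $h_u$ and a right part of size $g_u-h_u$. Mark a feature $l_u$ on the left and a feature $r_u$ on the right. An algorithm for all attributions also computes

$$\Phi=\sum_u(\Psi_{l_u}-\Psi_{r_u}).$$

Use indices $\alpha=(u,C,a,e)$, where $C$ is a context of $u$, $1\le a\le h_u-1$, and $e\in\{0,1\}$. Let $S^{\mathrm L}_\alpha$ consist of

- all left features in $C$, and
- a fixed $a$-element subset of the left part of $u$, containing $l_u$ exactly when $e=1$.

Define $S^{\mathrm R}_\alpha$ likewise, using right features and $r_u$. Each of these sets determines its index, since $u$ is the only group whose part on that side is partly included.

Set $v_X(S^{\mathrm L}_\alpha\cup S^{\mathrm R}_\beta)=X_{\alpha\beta}$, and let all other coalition values be zero. Its extension has the form in Lemma S1, with the two vectors consisting of multilinear indicators of these sets. Write $\Phi=\langle M,X\rangle$.

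Say that a coalition *cuts* a group if it contains some but not all of it. By (4), only coalitions that cut at most one terminal group contribute to $\Phi$. For $\beta=(u',C',a',e')$, the coalition $S^{\mathrm L}_\alpha\cup S^{\mathrm R}_\beta$ cuts $u$, cuts $u'$, and cuts every group lying in exactly one of $C$ and $C'$. Hence $M$ is block diagonal, with blocks indexed by $(u,C)$.

Fix a block, and put $g=g_u$ and $k=a+a'\le g-2$. In the Shapley formula, a $k$-element coalition has coefficient $(k-1)!(g-k)!/g!$ for a member and $-k!(g-k-1)!/g!$ for a nonmember. Therefore

$$M_{\alpha\beta}=w_C(e-e')\frac{(k-1)!(g-k-1)!}{(g-1)!}=w_C(e-e')\int_0^1\xi^{a-1}\xi^{a'-1}\,\theta(1-\theta)^{g-3}\,d\theta,$$

where $\xi=\theta/(1-\theta)$.

The integrals form a Gram matrix of $h_u-1$ linearly independent functions, and the $2\times2$ matrix $(e-e')$ is invertible. The block is $w_C$ times their Kronecker product, so it has rank $2(h_u-1)$. Thus

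$$\operatorname{rank}M=2\sum_uQ_u(h_u-1),$$

and Lemma S1 proves (i).

For Corollary 1, simulate each TreeSHAP call by at most $\lceil g/2\rceil$ gradient queries and apply (i). ∎

### S4 Proof of Proposition 3

**Upper bound.** Let $\phi_j=\phi_i^{A(u),C_j}$, the conditional mean of $\Delta_i$ given the $j$th context. Put $r=\lfloor R/2\rfloor$ and $\tau=\tau(r)$. Evaluate the $r$ heaviest contexts, or all of them if there are fewer.

If $\tau>0$, also draw $\lceil R/2\rceil$ independent indices $j>r$ with probabilities $w_j/\tau$. Add $\tau$ times the sample mean of their $\phi_j$ to the weighted sum over the heaviest contexts. This estimator is unbiased. By Jensen's inequality, its variance is at most

$$\frac{\tau}{\lceil R/2\rceil}\sum_{j>r}w_j\phi_j^2\le\frac{2\tau}{R}\,\mathbb E\Delta_i^2.$$

**Lower bound.** Let $m=4R$, and assume $\tau(m)>0$. Deal the sorted contexts cyclically into $m$ bins, with total weights $W_1,\dots,W_m$. Since the weights decrease,

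$$W_b\ge w_m+w_{2m}+\cdots\ge\tau(m)/m.$$

Every sibling block outside $A(u)$ is compound, so choose distinct left and right features in each. For a coalition $S$, the union of the blocks whose left feature lies in $S$ is a context. Let $\alpha(S)$ be its bin, and define $\beta(S)$ using right features. Set

$$v_X(S)=\mathbf 1\{i\in S\}\,\frac{X_{\alpha(S),\beta(S)}}{W_{\alpha(S)}}.$$

The extension has the form in Lemma S1. A TreeSHAP call on $(A(u),C)$ returns $\partial_iV_X(\mathbf 1_C)$ for $i$ and zero for the other features, so one gradient query simulates any step.

Since $\alpha(P_i)=\beta(P_i)$, we obtain

$$\Psi_i=\operatorname{tr}X,\qquad\mathbb E\Delta_i^2=\sum_bX_{bb}^2/W_b.$$

Now average over standard normal $X$. Lemma S1 with $M=I_m$ bounds the average squared error below by $m-2R=2R$. The average of $\mathbb E\Delta_i^2$ is at most $m^2/\tau(m)$. Any admissible constant $e$ therefore satisfies $e\ge2R\,\tau(m)/m^2=\tau(4R)/(8R)$. ∎

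### S5 Proof of Proposition 4

**Part (i).** Run Algorithm 1 with rational rules. If $s_t\le1$, the single Gauss node and its weight are already rational. Otherwise use the interpolatory rule on $s_t+1$ equally spaced nodes, which is exact through degree $s_t$. Since $s_t+1\le(\lfloor s_t/2\rfloor+1)^2$ for $s_t\ge2$, there are at most $\rho_i^2$ queries. Each takes polynomial time, and all numbers have polynomial bit length.

**Readers.** Let $Y$ be the sign vector on $N\setminus\{i\}$ that equals $1$ on $P_i$ and is independently uniform elsewhere. Given all $T_t$ and $Z_B$, its coordinates are independent, with mean $Z_B$ on block $B$. If a diagram computes a Boolean function $F$ of these coordinates, then the diagram $\mathbf 1\{y_i=1\}F(y)$ has

$$\Psi_i=\tfrac12\,\mathbb EF(Y).\tag{5}$$

A *reader* on $E\subseteq N\setminus\{i\}$ is a rational-valued function of the number of positive signs in $E$. If these signs are independent with common mean $\theta$, every rational polynomial in $\theta$ of degree at most $|E|$ is the mean of a reader. To construct it, replace $\theta^a$ by the average of all products of $a$ distinct signs.

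**Lemma S2.** *Let $F$ be a product of factors of the form $\prod_r\xi_r+\prod_r\xi'_r$. Here $\xi_r$ and $\xi'_r$ are readers on the same set, and all these sets are pairwise disjoint, within and across factors. With an oracle for $\Psi_i$ on diagrams, $\mathbb EF(Y)$ is computable in time polynomial in $p$ and the length of the reader tables.*

*Proof.* Clear denominators in each pair $\xi_r,\xi'_r$. This multiplies $F$ by a known integer, so assume that all readers are integer-valued.

Fix a prime $\ell$. A diagram can compute $F\bmod\ell$ by reading the sets factor by factor. It stores the current count and three residues: the two running products and the product of the completed factors. Its width is at most $(p+1)\ell^3$. Equation (5) thus supplies $\Pr(F(Y)\equiv c\bmod\ell)$ for every residue $c$.

All point probabilities of $Y$ are multiples of $1/\Pi$, where $\Pi=2^p\prod_{t\text{ above }i}d(t)!$. Hence $\Pi\,\mathbb EF(Y)$ is an integer of polynomial bit length, and

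$$\Pi\,\mathbb EF(Y)\equiv\sum_{c=0}^{\ell-1}c\,\Pi\Pr(F(Y)\equiv c\bmod\ell)\pmod\ell.$$

The Chinese remainder theorem recovers this integer from the first polynomially many primes. ∎

A product of readers on disjoint sets is also an allowed factor, by taking the second product to be zero.

**Channels.** A system of *$n$ channels with $b$ ends* consists of two readers $\xi^0_{e,r},\xi^1_{e,r}$ on a set $E_{e,r}$, for each $e\le n$ and $r\le b$, together with a product $\Theta$ of further readers. All underlying sets are pairwise disjoint. For every binary array $z$, we require

$$\mathbb E\Big[\Theta\prod_{e,r}\xi_{e,r}^{z_{e,r}}\Big]=\mathbf 1\{z_{e,1}=\dots=z_{e,b}\text{ for every }e\}.\tag{6}$$

Systems built at different ancestors are independent and can be joined. A surplus channel can be removed by absorbing its readers $\xi^0_{e,r}$ into $\Theta$.

**Lemma S3.** *At an ancestor with $k$ compound sibling blocks and $s$ singletons, each of the following systems can be constructed in polynomial time:*

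*(a) one channel with two ends, if $k\ge1$ or $s\ge2$;*

*(b) $\lfloor k/2\rfloor$ channels with two ends;*

*(c) $h$ channels with $b$ ends, if $2hb2^h\le s$.*

*Proof.* (a) Take two features from one compound block, or two singletons. Their signs have covariance $1/4$ or $1/12$, respectively, so their $2\times2$ joint probability matrix $J$ is invertible. Label the two signs by $0$ and $1$. Then $\xi_1^z(y)=\mathbf 1\{y=z\}$, $\xi_2^z(y)=(J^{-1})_{yz}$ and $\Theta=1$ satisfy (6).

For (b) and (c), note that every rational linear functional on polynomials of degree at most $m$ has the form $f\mapsto\int_0^1wf$ for a rational polynomial $w$ of degree at most $m$. Its coefficients solve a linear system with the invertible Hilbert matrix. Write $T$ for the arrival time at this ancestor.

(b) Let $m=\lfloor k/2\rfloor$. Use $m$ compound blocks as channels. In each, take two features as its ends, with $\xi^1=Y_j$ and $\xi^0=1-Y_j$. Their conditional means are $Z_B$ and $1-Z_B$.

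Take one feature from each of $m$ other compound blocks. Given $T$, these signs have mean $T$ and are independent of each other and of the channels. Let $\Theta$ be a reader on them with mean $w(T)$, where $w$ represents the functional $f\mapsto2^mf(1/2)$.

If a channel's ends disagree, conditioning produces the factor $Z_B(1-Z_B)=0$. Otherwise, if $a$ channels carry $1$, the expectation is $\int_0^1w(\theta)\theta^a(1-\theta)^{m-a}\,d\theta=1$.

(c) Let $f_e$ be the polynomial of degree less than $2^h$ whose value at each integer $y\in\{0,\dots,2^h-1\}$ is the $e$th binary digit of $y$. Give each end its own $2^h$ singletons. Choose its readers $\xi^1$ and $\xi^0$ to have conditional means $f_e(T)$ and $1-f_e(T)$.

This uses $m=hb2^h$ singletons. On $m$ others, choose $\Theta$ with mean $w(T)$, where $w$ represents $f\mapsto\sum_{y=0}^{2^h-1}f(y)$. The product of the conditional means at the ends has degree at most $m$. The left side of (6) therefore counts the integers $y$ whose $e$th digit equals $z_{e,r}$ for all $e$ and $r$. This is the required indicator. ∎

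**Part (ii).** Consider an ancestor whose factor in (2) exceeds one. Let $h\ge0$ be the largest integer with $4h2^h\le s$. Lemma S3 provides

$$n_t=\max\{1,\lfloor k/2\rfloor,h\}$$

channels with two ends. Maximality of $h$ gives $\lfloor s/2\rfloor+1\le4(h+1)2^h\le2^{2h+2}$. Therefore

$$k+\log_2(\lfloor s/2\rfloor+1)\le3n_t+4n_t=7n_t.$$

Joining the systems gives at least $(\log_2\rho_i)/7$ channels.

Assign one channel to each literal occurrence $e$. Let $z_e^*$ be the value of its variable that falsifies the literal. Define

$$F=\Theta\prod_{\text{variables}}\Big(\prod_e\xi^0_{e,1}+\prod_e\xi^1_{e,1}\Big)\prod_{\text{clauses}}\Big(\prod_e(\xi^0_{e,2}+\xi^1_{e,2})-\prod_e\xi^{z_e^*}_{e,2}\Big).\tag{7}$$

Each inner product runs over the occurrences belonging to that variable or clause.

On expanding (7), each variable chooses a truth value, and each clause chooses values for its occurrences that satisfy it. By (6), a term has expectation one if all choices agree and zero otherwise. Thus $\mathbb EF(Y)$ counts the satisfying assignments of the variables that occur. Lemma S2 computes it.

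**Part (iii).** Bounded coupling numbers give polynomial time by (i).

Suppose that they are unbounded. Given $n$, choose a hierarchy and feature with $\kappa_i\ge2n^2$. Either some ancestor has $n$ compound sibling blocks, or at least $2n$ ancestors contribute to $\kappa_i$. In the second case, $n$ ancestors have a compound block or $n$ ancestors have two singletons. Deleting features therefore produces one of three hierarchies:

1. a root whose children are $i$ and $n$ pairs;
2. a chain of $n$ ancestors of $i$, each with one sibling pair;
3. a chain of $n$ ancestors of $i$, each with two singleton siblings.

One type occurs for infinitely many $n$, and hence, by deletion, for every $n$. It has $2n+1$ features and $\rho_i=2^n$. Part (ii) now reduces #SAT to the class in polynomial time.

**Part (iv).** Given a graph and $k\ge2$, pad the graph with isolated vertices until it has $2^h$ vertices. Encode a list of $k$ vertices by $kh$ Boolean variables. For each pair of positions, add a clause excluding each ordered pair of equal or nonadjacent vertices. The formula has $k!$ satisfying assignments per $k$-clique, and each variable occurs at most $b=k4^h$ times.

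Take a chain of $k$ ancestors, each with $2hb2^h$ singleton siblings. It has polynomial size and $\kappa_i=k$. Lemma S3(c) supplies one channel with $b$ ends per variable.

Assign distinct ends to that variable's occurrences. Multiply $\Theta$ by the clause factors of (7), using these ends, and by $\xi^0+\xi^1$ for every unused end. By (6), the expectation counts satisfying assignments. Lemma S2 completes the reduction from $k$-Clique. ∎

### S6 Proof of Proposition 5

**Shapley values.** Each tree's game depends on at most three features and takes values in $\frac14\mathbb Z\cap[-U,U]$. Thus $v$ takes $O(pU)$ possible values $c$.

When features enter a coalition independently, the tree values are independent. Convolution therefore evaluates the multilinear extension of each indicator game $\mathbf 1\{v(S)=c\}$ in polynomial time. Rational quadrature in (3) gives its Shapley values exactly, and they lie in $[-1,1]$. Summing them with weights $\sigma(c)$, computed to $O(U+\log p)$ bits, achieves the required accuracy.

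**Owen values.** Counting independent sets in 3-regular graphs is #P-complete (Greenhill, 2000). Given such a graph on $n$ vertices, create one feature per vertex–edge incidence. Group the three features at each vertex, and add a feature $i$ in its own group.

Fix $k\in\{0,\dots,n\}$ and $\Lambda=\lceil\ln(8(n+1)!)\rceil$. For each edge, with features $a$ and $b$, use the tree

$$\Lambda\{2y_a+2y_b-(6n+2)y_ay_b\}.$$

Add the stump $\Lambda\{-(6n+1)+(6n+2-6k)y_i\}$. These trees are feature-disjoint, with integer leaves of size $O(nΛ)$.

Suppose that a context of $i$ contains $j$ vertices spanning $e$ edges. Without $i$, its margin is at most $-\Lambda$. With $i$, its margin is

$$\Lambda\{6(j-k)+1-(6n+2)e\}.$$

This is at least $\Lambda$ if $e=0$ and $j\ge k$, and at most $-\Lambda$ otherwise.

Let $I_j$ count the independent sets of size $j$. The Owen value of $i$ in $\sigma\circ v$ is then within $2e^{-\Lambda}\le1/(4(n+1)!)$ of

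$$\sum_{j\ge k}I_j\,\frac{j!(n-j)!}{(n+1)!}.$$

Choose a polynomially bounded $U$ that exceeds all leaf magnitudes and satisfies $2^{-U}<1/(4(n+1)!)$. Rounding to the nearest multiple of $1/(n+1)!$ recovers this sum exactly. Successive differences in $k$ recover every $I_j$, and hence their total. ∎
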